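\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Lossless Scheduling Abstraction in Stochastic Network Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic network calculus (SNC) analyzes a flow by first replacing the scheduler and the cross traffic with a service process. Published simulations suggest that this step costs almost nothing for FIFO, SP, and EDF scheduling. This paper determines for which schedulers it can be made lossless. We consider two fluid flows with peak rates $R_1,R_2$ at a work-conserving server of rate $C<R_1+R_2$, under any deterministic, causal, and time-invariant scheduler. Service processes can confirm every delay target that is strictly met, for both flows, if and only if the scheduler balances the two delays along a fixed monotone curve whose slope is constrained by the peak rates. Without peak-rate limits, FIFO, SP, and EDF are the only such schedulers. With finite peak rates there are others, including proportional delay differentiation for an explicit range of ratios, to which we extend the martingale bounds for Markov-Modulated On-Off (MMOO) flows. The characterization is stable: if service processes err by at most $L$ bits, then the scheduler stays within $120L$ bits of a lossless one. For GPS, when each flow can exceed its guaranteed rate, no choice of service processes has a bounded error for both flows.
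\end{abstract}

\section{Introduction}

Per-flow analysis in the stochastic network calculus (SNC) rests on \textit{scheduling abstraction}. The scheduler and the competing traffic are summarized in a service process, which must be valid whatever the analyzed flow sends (see Chang~\cite{Chang}). Probability enters only afterwards. A loose bound can therefore have two causes, namely the abstraction and the probabilistic estimate.

Ciucu, Poloczek, and Schmitt~\cite{CPS} separated these causes for Markov-Modulated On-Off (MMOO) flows, by replacing the Union Bound with a martingale argument. Their bounds came close to simulations for First-In-First-Out (FIFO), Static Priority (SP), and Earliest-Deadline-First (EDF), but not for Generalized Processor Sharing (GPS). They left open whether GPS needs a better service process or cannot be captured by one.

This contrast suggests a question about all schedulers at once. \textit{Which schedulers can be abstracted without loss?} Are FIFO, SP, and EDF just three convenient examples, or is the list complete?

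We answer this question for two fluid flows at a constant-rate work-conserving server, over all deterministic, causal, and time-invariant schedulers. A scheduler is called \textit{lossless} if, for both flows, service processes confirm every delay target which is strictly met. The lossless schedulers turn out to be exactly those which balance the two delays along a monotone curve, with a slope limited by the peak rates (Theorem~\ref{th:main}). If the peak rates are unbounded, the list FIFO, SP, EDF is complete. If they are bounded, as for MMOO flows, the list is not complete, and we give a service process for each of the missing schedulers.

The same theorem is quantitative. Up to a universal constant, the smallest error that service processes can achieve equals the distance from the scheduler to the lossless family. For GPS this error is infinite, provided that each flow can exceed its guaranteed rate. We also show that the loss is visible in the MMOO model itself, for every scheduler outside the family which is continuous and restarts when the queue empties (Theorem~\ref{th:mmoo}).

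The closest earlier work is by Liebeherr, Ghiassi-Farrokhfal, and Burchard~\cite{LGB}. Extending the FIFO construction of Cruz~\cite{Cruz}, they treat FIFO, SP, and EDF as \textit{$\Delta$-schedulers}, with service curves sharp enough to give necessary and sufficient conditions for worst-case delay bounds. Our service process is modelled on theirs, and the good behavior of these three schedulers is essentially their finding. Best possible strict service curves are also known for GPS (Burchard and Liebeherr~\cite{BL}) and for interleaved round-robin (Tabatabaee, Le Boudec, and Boyer~\cite{TLB}). Such results concern one scheduler, or one given class, in a worst case. They do not say which schedulers can be captured on every sample path, and we know of no earlier converse of this kind. Losslessness is also different from $(\min,+)$ linearity, which already fails for FIFO (Liebeherr, Fidler, and Valaee~\cite{LFV}).

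Balancing delays is an old idea. It underlies Kleinrock's delay-dependent priorities~\cite{Kleinrock}, the waiting-time priority scheduler of Dovrolis, Stiliadis, and Ramanathan~\cite{DSR}, and the Largest Weighted Delay First discipline of Stolyar and Ramanan~\cite{SR}. Our slope threshold $1-C/R_i$ appears in~\cite{DSR} as a condition for short-term starvation. Dividing a total along a one-parameter curve is also reminiscent of Young's parametric rationing rules~\cite{Young}.

Section~\ref{sec:obstacle} explains the obstacle to lossless abstraction by an example, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves the characterization and applies it to specific schedulers. Section~\ref{sec:mmoo} turns to MMOO flows, and Section~\ref{sec:concl} concludes.

\section{One Bounding Step and One Obstacle}\label{sec:obstacle}

Let $A_1$ and $D_1$ be the cumulative arrivals and departures of a flow, and write $A_1(s,t):=A_1(t)-A_1(s)$. A service process $S_1$ guarantees that
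\begin{equation}
D_1(t)\geq A_1*S_1(t):=\inf_{0\leq s\leq t}\{A_1(s)+S_1(s,t)\}\label{eq:sc}
\end{equation}
for all $A_1$. The virtual delay $W_1(t)$ exceeds $d$ exactly when $D_1(t)<A_1(t-d)$, so that
\begin{equation}
\P\big(W_1(t)>d\big)\leq\P\big(A_1*S_1(t)<A_1(t-d)\big)~.\label{eq:step}
\end{equation}
The right side is the best bound obtainable from $S_1$, however accurately the probability is then evaluated.

We say that $S_1$ \textit{confirms} the target $d$ if $A_1*S_1(t)\geq A_1(t-d)$, that is, if $A_1(t-d)-A_1(s)\leq S_1(s,t)$ for all $s$. This is an envelope condition. If two sample paths satisfy it, then so does a third one which combines the worst of both.

For illustration, consider GPS with equal weights and $C=2$, and allow instantaneous bursts. The cross flow sends $6$ units at time $1$. The target is that all through traffic sent up to time $4$ leaves by time $6$. Compare three through flows:
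\begin{center}
\begin{tabular}{c|c|c|c}
 & sent at time $1$ & sent at time $4$ & backlog at time $6$\\\hline
$A_1$ & $4$ & $1$ & $0$\\
$A_1'$ & $0$ & $4$ & $0$\\
$A_1''$ & $1$ & $4$ & $1$
\end{tabular}
\end{center}
In every interval ending at time $4$, the third flow sends no more than one of the first two. A service process which confirmed the target for $A_1$ and $A_1'$ would thus confirm it for $A_1''$, which misses it. If the through flow is $A_1$ or $A_1'$ with equal probability, then the left side of Eq.~(\ref{eq:step}) is $0$, while the right side is at least $1/2$ for every service process.

We will show that the absence of such triples, for both flows, determines the scheduler up to the choice of one curve.

\section{Queueing Model}\label{sec:model}

Two flows share a work-conserving server of rate $C$, with an infinite and initially empty buffer. Each flow is served in its own order of arrival. A sample path $A_i$ of flow $i$ is any non-decreasing Lipschitz function which vanishes for $t\leq0$ and has rate at most $R_i\in(0,\infty]$. We assume that $R_1+R_2>C$, since otherwise there is no queue. We write $\vee$ and $\wedge$ for maximum and minimum, $[y]_+:=y\vee0$, and
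\begin{equation*}
\kappa_i:=[1-C/R_i]_+~.
\end{equation*}

The \textit{history} of flow $i$ at time $t$ is $x_i(w):=A_i(t-w,t)$ for $w\geq0$. It is eventually constant, with final value $x_i(\infty)$. Every pair of histories can occur at every sufficiently large $t$. The total backlog, and the backlog that flow $i$ would have if it were alone, are
\begin{equation*}
Q:=\sup_{w\geq0}\{x_1(w)+x_2(w)-Cw\}~,\qquad Q_i:=\sup_{w\geq0}\{x_i(w)-Cw\}~.
\end{equation*}
Since histories are non-decreasing, $Q_1+Q_2\leq Q\leq Q_2+x_1(\infty)$. Here and below, every statement has a counterpart with the two flows exchanged.

A \textit{rule} assigns to each pair of histories two backlogs $q_i\in[0,x_i(\infty)]$ with $q_1+q_2=Q$. It defines departures $D_i(t):=A_i(t)-q_i$. A \textit{scheduler} is a rule whose departures are non-decreasing for all sample paths. This covers all deterministic, causal, and time-invariant work-conserving schedulers, including those which remember the entire past. The \textit{distance} between two rules is the supremum of $|q_1-q_1'|$ over all pairs of histories.

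The total departures $D:=D_1+D_2$ grow at rate at most $C$. Under a scheduler the same holds for each $D_i$, and therefore
\begin{equation}
Q_1\leq q_1\leq Q-Q_2~.\label{eq:range}
\end{equation}
The two extremes are the SP schedulers. We denote by $\overline D_i:=A_i-Q_i$ the departures of flow $i$ under high priority.

A \textit{service process} for flow $1$ is a real-valued $S_1(s,t)$ which satisfies Eq.~(\ref{eq:sc}) for all $A_1$. It may depend in any way on the sample path $A_2$ and on the target $d$, but not on the sample path $A_1$. No sign or monotonicity is required.

\begin{definition}{({\sc Accurate and Lossless Schedulers})}
A scheduler is \textit{$L$-accurate}, for $L\geq0$, if for $i=1,2$ and all $0\leq d\leq t$ there is a service process $S_i$ such that, on all sample paths,
\begin{equation}
D_i(t)>A_i(t-d)+L\quad\Longrightarrow\quad A_i*S_i(t)\geq A_i(t-d)-L~.\label{eq:acc}
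\end{equation}
It is \textit{lossless} if it is $0$-accurate.
\end{definition}

For a lossless scheduler, the two events in Eq.~(\ref{eq:step}) can differ only through the tie $D_1(t)=A_1(t-d)$. This is immaterial for the delays of actual bits. Indeed, except for the countably many levels $y$ at which $D_1$ pauses, $D_1(t)>y$ holds at all times after the departure of bit $y$. Every target larger than the delay of that bit is then confirmed.

\section{Lossless Schedulers}\label{sec:main}

We first define the balancing schedulers and state the main result. We then prove its two directions, and finally examine specific schedulers.

\subsection{Balancing Schedulers}

A \textit{curve} is a set $\Gamma=\{(u_1(r),u_2(r)):r\geq0\}$, where $u_1,u_2$ are non-negative and non-decreasing with $u_1(r)+u_2(r)=r$. It is continuous, starts at the origin, and is unbounded. A point $z=(z_1,z_2)$ of $\Gamma$ declares bits of flow $1$ with age $z_1$ to be as urgent as bits of flow $2$ with age $z_2$. The curve is \textit{admissible} if any two of its points $z\leq z'$ with $z_1,z_2>0$ satisfy
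\begin{equation}
z_1'-z_1\geq\kappa_1(z_2'-z_2)\qquad\textrm{and}\qquad z_2'-z_2\geq\kappa_2(z_1'-z_1)~.\label{eq:adm}
\end{equation}
The \textit{$\Gamma$-rule} divides $Q$ along the curve, as far as Eq.~(\ref{eq:range}) permits:
\begin{equation*}
q_1^\Gamma:=(Q-Q_2)\wedge(Q_1\vee\hat q_1)~,\qquad \hat q_1:=\inf_{z\in\Gamma}\big\{x_1(z_1)\vee(Q-x_2(z_2))\big\}~,
\end{equation*}
and symmetrically for flow $2$.

Let us check that $q_1^\Gamma+q_2^\Gamma=Q$. If $x_1(z_1)+x_2(z_2)=Q$ for some $z\in\Gamma$, then $\hat q_i=x_i(z_i)$ and the claim follows. Otherwise $x_1(z_1)+x_2(z_2)<Q$ on all of $\Gamma$. Some coordinate, say $z_1$, is unbounded. Then $\hat q_1\geq x_1(\infty)\geq Q-Q_2$ and $\hat q_2=Q-x_1(\infty)\leq Q_2$, so the backlogs are $Q-Q_2$ and $Q_2$.

We call the $\Gamma$-rule of an admissible curve a \textit{balancing scheduler}.

\begin{theorem}{({\sc Characterization of Lossless Schedulers})}\label{th:main}
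Consider the model from Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] For every admissible curve, the $\Gamma$-rule is a scheduler and is lossless. Every scheduler within distance $M$ of it is $M$-accurate.
\item[(b)] Every $L$-accurate scheduler is within distance $120L$ of a balancing scheduler.
\end{enumerate}
In particular, a scheduler is lossless if and only if it is a balancing scheduler.
\end{theorem}

\medskip

The constant depends on neither $C$ nor the peak rates, and the distance is uniform over all times and sample paths. We have not tried to optimize the constant.

Both directions use the following measure of overtaking. For $z\in[0,\infty)^2$ let
\begin{equation*}
m_1(z):=\sup_{x_1,x_2}\min\big\{q_1-Q_1,~q_1-x_1(z_1),~x_2(z_2)-q_2\big\}~,
\end{equation*}
and define $m_2$ symmetrically. Thus $m_1(z)>0$ means that flow $1$ can be held up by flow $2$, with bits older than $z_1$ still waiting, although bits of flow $2$ younger than $z_2$ have left. The function $m_1$ is non-negative, lower semicontinuous, non-increasing in $z_1$, and non-decreasing in $z_2$. It vanishes when $z_2=0$.

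By construction, the $\Gamma$-rule has $m_1=m_2=0$ on $\Gamma$, that is,
\begin{equation}
q_1^\Gamma\leq Q_1\vee x_1(z_1)\vee(Q-x_2(z_2))\qquad\forall z\in\Gamma~.\label{eq:star}
\end{equation}
The converse also holds.

\begin{lemma}{({\sc Overtaking and Distance})}\label{lm:dist}
A scheduler with $m_1,m_2\leq M$ on a curve $\Gamma$ is within distance $M$ of the $\Gamma$-rule.
\end{lemma}

\proof Taking the infimum over $z\in\Gamma$ gives $q_1\leq M+(Q_1\vee\hat q_1)$. With Eq.~(\ref{eq:range}) we get $q_1\leq M+q_1^\Gamma$, and likewise $q_2\leq M+q_2^\Gamma$. Both pairs sum to $Q$.~\hfill$\Box$

\subsection{Sufficiency}

Fix a curve $\Gamma$ and $0\leq d\leq t$. Choose $d'$ with $(d,d')\in\Gamma$, or $d':=\infty$ if there is no such point. Define
\begin{equation}
S_1(s,t):=\big(C(t-s)-[A_2(s,t)-k]_+\big)I_{\{t-s>d\}}~,\qquad k:=x_2(d')\vee Q_2~.\label{eq:S}
\end{equation}
Since $k\geq Q_2$, the expression in parentheses is non-negative for all $s\leq t$.

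\begin{lemma}{({\sc Service Process})}\label{lm:S}
For any curve $\Gamma$, admissible or not, the $\Gamma$-rule and the process from Eq.~(\ref{eq:S}) satisfy Eq.~(\ref{eq:sc}), and also Eq.~(\ref{eq:acc}) with $L=0$.
\end{lemma}

\proof Writing $s=t-w$, we have
\begin{equation*}
A_1(t)-A_1*S_1(t)=\sup_{0\leq w\leq t}\{x_1(w)-S_1(t-w,t)\}=x_1(d)\vee Q_1\vee(Q-k)~.
\end{equation*}
This is at least $q_1^\Gamma$, by Eq.~(\ref{eq:star}) and $q_1^\Gamma\leq Q-Q_2$. (If $d'=\infty$, let $z_2\to\infty$ along $\Gamma$.) This proves Eq.~(\ref{eq:sc}).

Suppose next that $q_1^\Gamma<x_1(d)$. Then $Q_1<x_1(d)$ and $q_2^\Gamma>Q-x_1(d)$. Eq.~(\ref{eq:star}) for flow $2$ now gives $q_2^\Gamma\leq k$, which is trivial if $d'=\infty$. Hence $Q-k\leq q_1^\Gamma<x_1(d)$. The displayed maximum equals $x_1(d)$, so the target is confirmed.~\hfill$\Box$

\medskip

\noindent\textit{Proof of Theorem~\ref{th:main}(a):} Let $\Gamma$ be admissible. We show that $D_2$ is non-decreasing under the $\Gamma$-rule. Suppose that $D_2(t')<D_2(t)$, where $t'=t+h$ and $h>0$. The function $D_2$ lies between the non-decreasing SP departures $D-\overline D_1$ and $\overline D_2$. It follows that $q_1>Q_1$ at time $t$ and $q_2>Q_2$ at time $t'$.

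The system cannot be empty at a time $s\in[t,t']$, since then $D_2(t')\geq(D-\overline D_1)(s)=A_2(s)\geq D_2(t)$. The server is thus busy throughout, and $D_1(t')-D_1(t)>Ch$. By continuity we can choose $\tau_1,\tau_2<t$ and $\tau_1'<t'$ with
\begin{equation*}
D_1(t)<A_1(\tau_1)~,\qquad A_1(\tau_1)+Ch<A_1(\tau_1')<D_1(t')~,\qquad D_2(t')<A_2(\tau_2)<D_2(t)~.
\end{equation*}
Set $z:=(t-\tau_1,t-\tau_2)$ and $z':=(t'-\tau_1',t'-\tau_2)$. Eq.~(\ref{eq:star}) at time $t$ shows that $\Gamma$ has no point $y$ with $y_1\leq z_1$ and $y_2\geq z_2$. Its counterpart at time $t'$ shows that $\Gamma$ has no point $y$ with $y_1\geq z_1'$ and $y_2\leq z_2'$.

Consequently, $\Gamma$ reaches the height $z_2'$ at a point $y'$ with $y_1'<z_1'$. Before that, it passes the height $z_2>0$ at a point $y$ with $y_1>z_1>0$. Then $y_2'-y_2=h$, whereas
\begin{equation*}
y_1'-y_1<h-(\tau_1'-\tau_1)\leq(1-C/R_1)h~.
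\end{equation*}
This contradicts Eq.~(\ref{eq:adm}). The $\Gamma$-rule is therefore a scheduler, and it is lossless by Lemma~\ref{lm:S}. For a scheduler within distance $M$ of it, $S_i-M$ is a service process which satisfies Eq.~(\ref{eq:acc}) with $L=M$.~\hfill$\Box$

\subsection{Necessity}

The key step is to show that the two flows cannot both overtake each other at the same pair of ages. A curve can then be drawn between the two overtaking regions.

It is convenient to allow vertical shifts. A \textit{profile} is a history plus a constant. For profiles $f$ of flow $1$ and $g$ of flow $2$, let $q_1,q_2$ be the backlogs for the histories $f-f(0)$ and $g-g(0)$, and put
\begin{equation*}
e_1(f,g):=q_1+f(0)~,\qquad e_2(f,g):=q_2+g(0)~.
\end{equation*}
Then $f(0)\leq e_1\leq f(\infty)$, $g(0)\leq e_2\leq g(\infty)$, and
\begin{equation}
e_1(f,g)+e_2(f,g)=\Phi(f,g):=\sup_{w\geq0}\{f(w)+g(w)-Cw\}~.\label{eq:sum}
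\end{equation}
Profiles are closed under $\vee$ and $\wedge$, and $\Phi$ distributes over $\vee$ in each argument. The next lemma formalizes the obstacle from Section~\ref{sec:obstacle}.

\begin{lemma}{({\sc Join Property})}\label{lm:join}
An $L$-accurate scheduler has the following property, together with its counterpart for flow $2$.
\begin{enumerate}
\item[$(\mathrm J_L)$] If $f(d)=f'(d)=a$ for some $d\geq0$, if $e_1(f,g)<a-L$ and $e_1(f',g)<a-L$, and if $f''\leq f\vee f'$, then $e_1(f'',g)\leq a+L$.
\end{enumerate}
Moreover, $(\mathrm J_L)$ implies
\begin{enumerate}
\item[$(\mathrm M_L)$] If $f''\leq f$, then $e_1(f'',g)\leq e_1(f,g)+2L$.
\end{enumerate}
\end{lemma}

\proof Take $t\geq d$ beyond which the four profiles are constant. Fix a path of flow $2$ with history $g-g(0)$ at time $t$, and let $S(w):=S_1(t-w,t)$ be the process from Eq.~(\ref{eq:acc}). That equation gives $f\vee f'\leq S+a+L$ on $[0,t]$. Eq.~(\ref{eq:sc}) gives $e_1(f'',g)\leq\sup_{[0,t]}(f''-S)\leq a+L$.

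For $(\mathrm M_L)$, let $a>e_1(f,g)+L$. If $a\leq f(\infty)$, then $f(d)=a$ for some $d$, and $(\mathrm J_L)$ applies with $f'=f$. Otherwise $e_1(f'',g)\leq f''(\infty)<a$. Now let $a\downarrow e_1(f,g)+L$.~\hfill$\Box$

\begin{lemma}{({\sc No Mutual Overtaking})}\label{lm:mutual}
If a scheduler satisfies $(\mathrm J_L)$ for both flows, then $m_1(z)\wedge m_2(z)\leq40L$ for all $z$.
\end{lemma}

\proof Suppose that $m_1(z),m_2(z)>4\nu$ for some $\nu>10L$, and fix a witnessing pair of histories for each inequality. If some $R_i$ is infinite, replace it in this proof by a finite number which exceeds $C$ and the rates of both witnesses. We construct one pair of profiles $(f^*,g^*)$ into which both witnesses can be deformed.

The witness for $m_2$ has $x_1(z_1)-q_1>4\nu$. Since $q_1\geq[x_1(z_1)-Cz_1]_+$, we get $Cz_1>4\nu$ and $R_1z_1>4\nu$. The other witness gives the same for $z_2$. For a large parameter $h$, define the profiles
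\begin{equation*}
b_i(w):=(-\nu)\vee\big(\nu\wedge R_i(w-z_i)\big)~,\qquad F_i(w):=R_i\big(h\wedge(w-w_0)\big)~,
\end{equation*}
where $w_0:=(R_1+R_2-C)h/C$, and let
\begin{equation*}
f^*:=b_1\vee F_1~,\qquad g^*:=b_2\vee F_2~.
\end{equation*}
Here $b_i$ is a small burst at age $z_i$, and $F_i$ is a large burst in the distant past.

We have $b_i(0)=-\nu$ and $b_i(w)\leq Cw/2-\nu$. The latter follows from convexity on $[0,z_i]$, and from $b_i\leq\nu$ afterwards. Also $\Phi(F_1,F_2)=0$, with the supremum attained at $w_0+h$. Finally,
\begin{equation*}
\sup_{w\geq0}\{F_1(w)-Cw\}=(-R_1w_0)\vee(-R_2h)\to-\infty\qquad\textrm{as }h\to\infty~,
\end{equation*}
and likewise for $F_2$. We take $h$ so large that $F_i\leq-\nu$ on $[0,z_i+\nu/R_i]$ and that the table below holds.

Take the witness for $m_2$, and put $f:=x_1-q_1-\nu$ and $g:=x_2-q_2+\nu$. Then $e_1(f,g)=-\nu$, $e_2(f,g)=\nu$, and
\begin{equation*}
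f(w)\leq Cw-\nu~,\qquad g(w)\leq Cw-3\nu~,\qquad f(z_1)>3\nu~,\qquad g(z_2)<-3\nu~.
\end{equation*}
The values of $\Phi$ on the building blocks are therefore
\begin{equation*}
\begin{array}{c|ccc}
\Phi& g& b_2& F_2\\\hline
f&0&\leq0&\leq-2\nu\\
b_1&\leq-2\nu&\leq-2\nu&\leq-2\nu\\
F_1&\leq-2\nu&\leq-2\nu&0
\end{array}
\end{equation*}
In particular $\Phi=0$ on each of the pairs
\begin{equation*}
(f,g)\to(f,g_1)\to(f_1,g_1)\to(f_1,g_2)\to(f^*,g_2)\to(f^*,g^*)~,
\end{equation*}
where $g_1:=g\vee b_2$, $f_1:=f\vee f^*$, and $g_2:=g\vee g^*$. By Eq.~(\ref{eq:sum}), $e_1=-e_2$ on all these pairs. We follow the five arrows in order.

\textit{Step 1.} Since $g\leq g_1$, property $(\mathrm M_L)$ for flow $2$ gives $e_2(f,g_1)\geq\nu-2L$. Thus $e_1(f,g_1)\leq2L-\nu$.

\textit{Step 2.} Let $3L-\nu<a<0$, and choose $d\leq z_1$ with $f(d)=a$. Put $\varphi:=(f\wedge a)\vee(-\nu)$ and $f^\circ:=\varphi\vee F_1$, so that $f^\circ(d)=a$. The bounds $\varphi\leq a$ and $\varphi(w)\leq Cw-\nu$ imply $\varphi(w)\leq(a-\nu+Cw)/2$. Hence
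\begin{equation*}
\Phi(\varphi,g)\leq a-3\nu~,\qquad\Phi(\varphi,b_2)\leq(a-\nu)/2-\nu~,\qquad\Phi(F_1,g_1)\leq-2\nu~.
\end{equation*}
The middle bound is the largest. As $e_2(f^\circ,g_1)\geq g_1(0)=-\nu$, Eq.~(\ref{eq:sum}) yields $e_1(f^\circ,g_1)\leq(a-\nu)/2<a-L$. Step~1 gives $e_1(f,g_1)<a-L$ as well.

Because $f(z_1)>3\nu$ and $f$ has rate at most $R_1$, we have $b_1\leq f\vee(-\nu)$. Hence $f_1=f\vee f^\circ$, and $(\mathrm J_L)$ gives $e_1(f_1,g_1)\leq a+L$. Letting $a\downarrow3L-\nu$, we obtain $e_2(f_1,g_1)\geq\nu-4L$.

\textit{Step 3.} Since $g_1\leq g_2$, property $(\mathrm M_L)$ for flow $2$ gives $e_2(f_1,g_2)\geq\nu-6L$. Thus $e_1(f_1,g_2)\leq6L-\nu$.

\textit{Step 4.} Since $f^*\leq f_1$, property $(\mathrm M_L)$ gives $e_1(f^*,g_2)\leq8L-\nu$. Thus $e_2(f^*,g_2)\geq\nu-8L>2L$.

\textit{Step 5.} Suppose that $e_2(f^*,g^*)\leq0$. By the table and $f^*(0)=-\nu$, we also have $e_2(f^*,g_1)\leq\Phi(f^*,g_1)+\nu<0$. Let $L<a<\nu$ and $d:=z_2+a/R_2$. Then $b_2(d)=a$ and $g(d)\leq g(z_2)+a<a$, so $g_1(d)=g^*(d)=a$. Since $g_2=g_1\vee g^*$, property $(\mathrm J_L)$ for flow $2$ gives $e_2(f^*,g_2)\leq a+L$. Letting $a\downarrow L$ contradicts Step~4.

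We have shown that $e_2(f^*,g^*)>0$ for all large $h$. The pair $(f^*,g^*)$ is defined symmetrically in the two flows, so the witness for $m_1$ gives $e_1(f^*,g^*)>0$ for all large $h$. This contradicts $\Phi(f^*,g^*)=0$.~\hfill$\Box$

\medskip

The next lemma draws the curve. It will be applied twice, so we state it for arbitrary slope parameters.

\begin{lemma}{({\sc Separation})}\label{lm:sep}
Let $k_1,k_2\in[0,1]$ and $M,M'\geq0$. Suppose that a scheduler satisfies $m_1\wedge m_2\leq M$ everywhere and, for all $z$ and $h\geq0$,
\begin{equation}
m_1\big(z+h(k_1,1)\big)\geq m_1(z)-M'~,\qquad m_2\big(z+h(1,k_2)\big)\geq m_2(z)-M'~.\label{eq:prop}
\end{equation}
Then it is within distance $M+M'$ of the $\Gamma$-rule of a curve which satisfies Eq.~(\ref{eq:adm}) with $k_i$ in place of $\kappa_i$.
\end{lemma}

\proof The sets $U_i:=\{m_i>M+M'\}$ are relatively open in $[0,\infty)^2$. Let $\Lambda$ be the convex cone generated by $(k_1,1)$, $(0,1)$, $(-1,-k_2)$, and $(-1,0)$. If $z\in U_1$, $z'\in U_2$, and $z'-z\in\Lambda$, then
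\begin{equation*}
z+a(0,1)+h(k_1,1)=z'+a'(1,0)+h'(1,k_2)
\end{equation*}
for some $a,a',h,h'\geq0$. At this point both $m_1$ and $m_2$ exceed $M$, by monotonicity and Eq.~(\ref{eq:prop}), which is impossible. Hence the open set $V:=(U_1\cap(0,\infty)^2)+\Lambda\subseteq\mathbb R^2$ is disjoint from $U_2$.

Let $v(r):=\sup\{a:(a,r-a)\in V\}\in[-\infty,\infty]$. Since $V+\Lambda=V$, both $v(r)$ and $r-v(r)$ are non-decreasing, and $(a,r-a)\in V$ exactly when $a<v(r)$. Therefore
\begin{equation*}
u_1(r):=r\wedge[v(r)]_+~,\qquad u_2(r):=r-u_1(r)
\end{equation*}
define a curve $\Gamma$.

This curve avoids $U_1$ and $U_2$. If $u(r)\in U_1$, then $u_2(r)>0$, so $u_1(r)\geq v(r)$. But $u(r)+(\eps,-\eps)\in V$ for small $\eps>0$, a contradiction. If $u(r)\in U_2$, then $u_1(r)>0$, so $u_1(r)\leq v(r)$. Then $u(r)+(-\eps,\eps)\in V\cap U_2$, again a contradiction. Lemma~\ref{lm:dist} now gives the distance bound.

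Points of $\Gamma$ with positive coordinates lie on the boundary of $V$. Two boundary points cannot differ by an interior vector of $\Lambda$, since one of them would then belong to $V$. If $z\leq z'$ violated the first inequality in Eq.~(\ref{eq:adm}), then $z'-z$ would be a strictly positive combination of $(k_1,1)$ and $(-1,0)$, hence interior. If they violated the second, the same would hold for $z-z'$ with $(-1,-k_2)$ and $(0,1)$.~\hfill$\Box$

\begin{lemma}{({\sc Propagation})}\label{lm:prop}
If a scheduler is within distance $M$ of the $\Gamma$-rule of some curve, then Eq.~(\ref{eq:prop}) holds with $k_i=\kappa_i$ and $M'=2M$.
\end{lemma}

\proof We treat $m_1$. By monotonicity and non-negativity, we may assume that $R_1>C$ and $m_1(z)>2M$. Let $2M<\alpha<m_1(z)$. There are sample paths and a time $t$ such that, with $\tau_i:=t-z_i\geq0$,
\begin{equation}
D_1(t)+\alpha<\overline D_1(t)\wedge A_1(\tau_1)~,\qquad D_2(t)>A_2(\tau_2)+\alpha~.\label{eq:wit}
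\end{equation}
Let $R:=R_1$ if this is finite. Otherwise let $R$ exceed $C$ and the rate of $A_1$. Modify flow $1$ so that it sends at rate $R$ from time $\tau_1$ on, and mark the resulting processes by a prime.

We claim that the modification does not increase $D_1^\Gamma(t)$, the departures under the $\Gamma$-rule. Otherwise, since $D_1^\Gamma(t)<A_1(\tau_1)$, there is a $\tau\leq\tau_1$ with $D_1^\Gamma(t)<A_1(\tau)<D_1^{\Gamma\prime}(t)$. By Lemma~\ref{lm:S}, the process from Eq.~(\ref{eq:S}) confirms the target $t-\tau$ for $A_1'$. This process is non-negative and $A_1=A_1'$ on $[0,\tau]$, so it confirms the target for $A_1$ too. This contradicts $D_1^\Gamma(t)<A_1(\tau)$.

Consequently $D_1'(t)\leq D_1(t)+2M$. Since $A_1'\geq A_1$, the total departures do not decrease, and thus $D_2'(t)\geq D_2(t)-2M$. It follows that
\begin{align*}
D_1'(t+h)&\leq D_1(t)+2M+Ch~,& D_2'(t+h)&\geq D_2(t)-2M~,\\
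\overline D_1'(t+h)&\geq\overline D_1(t)+Ch~,& A_1'(\tau_1+Ch/R)&=A_1(\tau_1)+Ch~.
\end{align*}
Combined with Eq.~(\ref{eq:wit}), the histories at time $t+h$ show that
\begin{equation*}
m_1\big(z_1+(1-C/R)h,~z_2+h\big)\geq\alpha-2M~.
\end{equation*}
This proves the claim for finite $R_1$. For $R_1=\infty$, the strict inequalities in Eq.~(\ref{eq:wit}) persist when $z_1$ is increased by a small $\eps>0$. Repeat the argument with that value and $R\geq Ch/\eps$, and use monotonicity in $z_1$.~\hfill$\Box$

\medskip

\noindent\textit{Proof of Theorem~\ref{th:main}(b):} By Lemmas~\ref{lm:join} and~\ref{lm:mutual}, $m_1\wedge m_2\leq40L$. Eq.~(\ref{eq:prop}) holds trivially with $k_1=k_2=0$ and $M'=0$. Lemma~\ref{lm:sep} therefore places the scheduler within distance $40L$ of the $\Gamma$-rule of some curve. Lemma~\ref{lm:prop} then gives Eq.~(\ref{eq:prop}) with $k_i=\kappa_i$ and $M'=80L$. A second application of Lemma~\ref{lm:sep} yields an admissible curve and the distance $120L$.~\hfill$\Box$

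\medskip

The proof used accuracy only through $(\mathrm J_L)$. Hence \textit{every scheduler which is not balancing violates $(\mathrm J_0)$ for one of the flows}.

\subsection{Specific Schedulers}\label{sec:spec}

\subsubsection{FIFO, SP, and EDF}
When $\Gamma$ is a coordinate axis, the $\Gamma$-rule is SP. EDF with relative deadlines $d_1^*,d_2^*$ corresponds to the curve
\begin{equation*}
\Gamma=\big\{([d_1^*-r]_+,[d_2^*-r]_+):r\in\mathbb R\big\}~,
\end{equation*}
and FIFO is the case $d_1^*=d_2^*$. To see this, suppose that $q_1>x_1(z_1)$ and $q_2<x_2(z_2)$ under EDF, at the point $z$ with parameter $r$. A bit of flow $1$ with deadline before $t+r$ is then waiting, while a bit of flow $2$ with deadline after $t+r$ has left. Flow $1$ thus had no backlog when flow $2$ was last served, and it has had the server to itself since then. So $q_1=Q_1$. Hence $m_1=0$ on $\Gamma$, likewise $m_2=0$, and Lemma~\ref{lm:dist} applies.

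These curves are admissible for all peak rates. If $R_1=R_2=\infty$ there are no others, because Eq.~(\ref{eq:adm}) then forces slope one as soon as the curve leaves the axes. \textit{Without peak-rate limits, FIFO, SP, and EDF are therefore the only lossless schedulers, and every $L$-accurate scheduler stays within $120L$ bits of one of them.}

\subsubsection{Proportional Delays}
For $\beta>0$, the line $z_2=\beta z_1$ is admissible exactly when $\kappa_2\leq\beta$ and $\kappa_1\beta\leq1$. Its points then satisfy
\begin{equation}
z_1\geq\kappa_1z_2\qquad\textrm{and}\qquad z_2\geq\kappa_2z_1~.\label{eq:cone}
\end{equation}
For any $z$ satisfying Eq.~(\ref{eq:cone}), we have
\begin{equation}
[x_1(w)-x_1(z_1)]_++[x_2(w)-x_2(z_2)]_+\leq Cw\qquad\forall w\leq z_1\vee z_2~.\label{eq:near}
\end{equation}
Indeed, at most one term is positive, and it is at most $R_i(w-z_i)\leq Cw$.

Choose $z$ on the line with $x_1(z_1)+x_2(z_2)=Q$. Then $x_i(w)-Cw\leq x_i(z_i)$ for all $w$, by Eq.~(\ref{eq:near}) for $w\leq z_1\vee z_2$ and by the definition of $Q$ otherwise. Hence $Q_i\leq x_i(z_i)$, and $q_i^\Gamma=x_i(z_i)$. The queue thus holds exactly the last $z_1$ time units of flow $1$ and the last $\beta z_1$ time units of flow $2$. This \textit{proportional scheduler} is the fluid counterpart of the disciplines in~\cite{Kleinrock,DSR,SR}, and it is lossless in the stated range of $\beta$.

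\subsubsection{GPS}
Let the weights $\phi_1,\phi_2>0$ sum to one, and assume that $R_i>\phi_iC$ for both flows. Let the flows send at constant rates $a_i\in(\phi_iC,R_i)$ during $[0,t]$. Then $q_i=(a_i-\phi_iC)t>Q_i$ for both $i$. A balancing scheduler with these backlogs would have $q_i=x_i(z_i)$ for some $z\in\Gamma$, which forces $z_i=(1-\phi_iC/a_i)t$. As the rates vary, these points fill an open set, which no curve contains.

GPS is therefore not balancing, and it violates $(\mathrm J_0)$. Stretching time and data by a common factor preserves all rates and multiplies the GPS backlogs by that factor. It thus turns a violation of $(\mathrm J_0)$ into a violation of $(\mathrm J_L)$, for any given $L$. Hence \textit{GPS is not $L$-accurate for any finite $L$}. By Theorem~\ref{th:main}, neither is any scheduler at finite distance from it.

Note that the characterization needs both flows. Let
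\begin{equation*}
S_1(s,t):=\phi_1C(t-s)\vee\big(C(t-s)-\overline D_2(s,t)\big)~,
\end{equation*}
and \textit{define} $D_1:=A_1*S_1$ and $D_2:=D-D_1$. Then $D_1$ grows at a rate in $[0,C]$, and it lies between the low-priority departures $D-\overline D_2$ and $A_1$. So $D_2$ is non-decreasing in busy periods and equals $A_2$ outside them. We obtain a scheduler with an exact service process for flow $1$. It agrees with GPS on the constant-rate inputs above, so it is not balancing.

\section{Consequences for MMOO Processes}\label{sec:mmoo}

We now adopt the traffic model of~\cite{CPS}. Flow $i$ is the sum of $n_i\geq1$ stationary MMOO sub-flows, all mutually independent. Each sub-flow turns on at rate $\mu$, turns off at rate $\lambda$, and sends at rate $P$ while on. Put $p:=\mu/(\lambda+\mu)$, $n:=n_1+n_2$, $C:=nc$, and $C_i:=n_ic$. We assume that $\rho:=pP/c<1$ and $P>c$. The peak rates are $R_i=n_iP$.

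\subsection{Unavoidable Loss}

One might hope that the paths violating $(\mathrm J_0)$ are irrelevant for such sources, or that a service process tuned to the traffic statistics avoids them. Two mild assumptions exclude this.

A scheduler is \textit{continuous} if, for each $T$, its backlogs are continuous in the uniform norm on the histories which are constant beyond $T$. It \textit{restarts} if, whenever the system is empty, deleting all earlier arrivals leaves the later backlogs unchanged. GPS has both properties (for continuity see Dupuis and Ramanan~\cite{DR}).

\begin{theorem}{({\sc Loss for MMOO Flows})}\label{th:mmoo}
Consider the MMOO flows above and a continuous scheduler which restarts and is not balancing. Then there are a flow $i$, a target $d$, and constants $T,\eps>0$ such that
\begin{equation*}
\P\big(A_i*S_i(t)<A_i(t-d)<D_i(t)\big)\geq\eps
\end{equation*}
for all $t\geq T$ and all measurable service processes $S_i$. In particular, every bound obtained through Eq.~(\ref{eq:step}) exceeds $\P(W_i(t)>d)$ by at least $\eps$.
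\end{theorem}

\medskip

For a balancing scheduler, the displayed probability is zero with the process from Eq.~(\ref{eq:S}).

\proof Let $f,f',f'',g$ and $d$ violate $(\mathrm J_0)$, say for flow $1$, and shift the profiles of flow $1$ so that $a=0$. Choose $T>d$ beyond which all four profiles are constant. By continuity there is a $\delta>0$ with the following property, among profiles constant beyond $T$. If $\tilde g$ is within $\delta$ of $g$, then $e_1(f'',\tilde g)>\delta$, and $e_1(\tilde f,\tilde g)<0$ for every $\tilde f$ within $\delta$ of $f$ or of $f'$.

Fix $t\geq T$. Let $\tilde f:=x_1-x_1(d)$ and $\tilde g:=x_2+g(0)$ on $[0,T]$, continued as constants. Let $E$, $E'$, and $G$ be the events that $\tilde f$ is within $\delta$ of $f$, that $\tilde f$ is within $\delta$ of $f'$, and that $\tilde g$ is within $\delta$ of $g$. Let $H$ be the event that the system is empty at time $t-T$. Since the scheduler restarts, $D_1(t)>A_1(t-d)$ holds on $H\cap G\cap(E\cup E')$.

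Fix a path of flow $2$ in $G$, and with it $S(w):=S_1(t-w,t)$. Suppose that $S$ confirms the target for one path of flow $1$ in $H\cap E$ and for one in $H\cap E'$. Histories are non-decreasing, so $S\geq(f\vee f')-\delta\geq f''-\delta$ on all of $[0,t]$. Now let flow $1$ have the history $f''-f''(0)$. It is silent until $t-T$, so the system is again empty at that time. Eq.~(\ref{eq:sc}) and the restart property give $e_1(f'',\tilde g)\leq\delta$, a contradiction. Thus, for each path of flow $2$ in $G$, confirmation fails throughout $H\cap E$ or throughout $H\cap E'$.

Any path with rates in $[0,R_i]$ is a uniform limit on $[0,T]$ of paths which alternate between the rates $0$ and $R_i$. Hence $E$, $E'$, and $G$ each have probability at least some $\eta>0$, whatever the states of the sources at time $t-T$, and $\eta$ does not depend on $t$. By independence and the Markov property, the probability in the theorem is at least $\eta\,\P(H\cap G)\geq\eta^2\,\P(H)$. Finally $\P(H)\geq1-\rho$, because the backlog is stochastically dominated by the stationary one, which is positive with probability at most $\rho$.~\hfill$\Box$

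\subsection{Martingale Bounds}

The Martingale Sample-Path Bound of~\cite[Theorem~1]{CPS}, which builds on Palmowski and Rolski~\cite{PR}, states that
\begin{equation}
\P\Big(\sup_{0\leq s<t-u}\{A_1(s,t-u)+A_2(s,t)-C(t-s)\}>\sigma\Big)\leq K^ne^{-\gamma(C_1u+\sigma)}~,\label{eq:cps}
\end{equation}
where $K=\rho\big(\frac{\rho-p}{1-p}\big)^{p/\rho-1}<1$ and $\gamma=\frac{(\lambda+\mu)(1-\rho)}{P-c}$. We need it only for $0\leq u\leq t$ and $\sigma\geq[R_2-C]_+u$.

Consider a balancing scheduler and a point $z\in\Gamma$ which satisfies Eq.~(\ref{eq:cone}). By symmetry we may assume that $z_1\geq z_2$. If $W_i(t)>z_i$ for either flow, then Eq.~(\ref{eq:star}) gives $Q_i>x_i(z_i)$ or $Q>x_1(z_1)+x_2(z_2)$. By Eq.~(\ref{eq:near}), the supremum responsible for this is attained at some $w>z_1$. In both cases,
\begin{equation*}
A_1(s,t-z_1)+A_2(s,t-z_2)>C(t-s)\qquad\textrm{for some }0\leq s<t-z_1~.
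\end{equation*}
We apply Eq.~(\ref{eq:cps}) at time $t-z_2$, with $u=z_1-z_2$ and $\sigma=Cz_2$. The condition on $\sigma$ follows from $z_2\geq\kappa_2z_1$. This yields the following.

\medskip
\noindent\textbf{Martingale Delay Bound (Balancing Schedulers)}: for every $z\in\Gamma$ satisfying Eq.~(\ref{eq:cone}),
\begin{equation*}
\P\big(W_1(t)>z_1\textrm{ or }W_2(t)>z_2\big)\leq K^ne^{-\gamma(C_1z_1+C_2z_2)}~.
\end{equation*}
For the proportional scheduler, every point of the curve qualifies.

\medskip
\noindent\textbf{Martingale Delay Bound (Proportional Delays)}: if $\kappa_2\leq\beta$ and $\kappa_1\beta\leq1$, then for all $d\geq0$
\begin{equation*}
\P\big(W_1(t)>d\big)\leq K^ne^{-\gamma(C_1+\beta C_2)d}~.
\end{equation*}
The case $\beta=1$ is the FIFO bound of~\cite{CPS}. Large-delay decay rates for weighted-delay scheduling are known from~\cite{SR}; the bound above holds at every $d$ and keeps the multiplexing gain $K^n$. In the numerical setting of~\cite{CPS} with $p=1/6$, $\rho=0.75$, and $n_1=n_2$, it covers all ratios $5/9\leq\beta\leq9/5$.

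\section{Conclusions}\label{sec:concl}

For two fluid flows at a constant-rate server, we have determined which deterministic, causal, and time-invariant schedulers admit a lossless abstraction for both flows. They are the schedulers which balance the two delays along an admissible curve. This accounts for the special position of FIFO, SP, and EDF in SNC, since they are the only ones which remain lossless at all peak rates. It also shows that no improved service process can make the abstraction of GPS exact for both flows, once each flow can exceed its guaranteed rate.

Two questions remain. Theorem~\ref{th:mmoo} shows that the loss for MMOO flows is positive, but it does not measure it. In particular, it does not exclude GPS bounds which are much better than the present ones. Moreover, with three or more flows, Theorem~\ref{th:main} gives a necessary condition for each pair, by silencing the others. We have not characterized the lossless schedulers in that setting.

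\end{document}
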